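\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}{Algorithm}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\prox{\mathrm{prox}_{F/H}^p}
\newcommand\sprox{\mathrm{sprox}_{F/H}^p}
\newcommand\dom{\mathrm{dom}\,}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf High-order proximal-point methods with segment search:\\ the exact worst-case complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh and Nesterov \cite{AN2} accelerated the $p$th-order proximal-point method for convex composite problems by a segment search, and obtained the rate $\mathcal O(k^{-(3p+1)/2})$. The exponent is optimal, but the best possible error has been identified only for $p=1$. We determine it for every $p\ge1$ and every $k$. With regularization parameter $H$ and initial distance $R$, the minimax error after $k$ searches is exactly $HR^{p+1}S_k^{-(p+1)/2}$, where $S_k$ is given by a scalar recursion. This error is at most $p^pHR^{p+1}k^{-(3p+1)/2}$, and the constant $p^p$ is sharp. One method attains the minimax error for all $k$ simultaneously, without knowing $R$, and the lower bound covers randomized methods. We also find the minimax error for inexact proximal steps with any relative tolerance $\beta<1$. For problems whose smooth part has $(p+1)$th derivative bounded by $M$, we obtain a method of order $2\lfloor p/2\rfloor$ that needs at most $\lceil2(MR^{p+1}/\varepsilon)^{2/(3p+1)}\rceil$ iterations. A lower bound for derivative oracles matches this number up to a factor independent of $p$ and an additive term $p$.
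\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
A method is usually called optimal when its error bound agrees with a lower bound up to a constant factor. For first-order methods, a stronger kind of optimality has been reached. The method of Kim and Fessler \cite{KF} and the lower bound of Drori \cite{Drori} coincide for every number of steps. The same is true of the second accelerated proximal-point method of G\"uler \cite{Guler}; see \cite{BTB,JGR}. As far as we know, there is no such result for any order $p>1$. The question matters more there, because the constants in the known bounds grow faster than exponentially in $p$.

High-order acceleration at the rate $\mathcal O(k^{-(3p+1)/2})$ goes back to Monteiro and Svaiter \cite{MS} for $p=2$, and to \cite{Gasnikov} for general $p$. Nesterov \cite{NesSearch} derived this rate from a proximal-point operator whose center moves along a segment. Ahookhosh and Nesterov \cite{AN1,AN2} extended his approach to composite objectives $F=f+\psi$ in their bi-level optimization (BiOPT) framework. The upper level in \cite{AN2} uses the operator
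\begin{equation}\label{eq:sprox}
\sprox(\bar x,\bar u)=\argmin_{x\in\E,\ \tau\in[0,1]}\Big\{F(x)+\tfrac{H}{p+1}\|x-\bar x-\tau\bar u\|^{p+1}\Big\}.
\end{equation}
With $R_0=\|x_0-x^*\|$, it guarantees
\begin{equation}\label{eq:old}
F(x_k)-F^*\le 2^pHR_0^{p+1}\Big(1+\tfrac{2(k-1)}{p+1}\Big)^{-(3p+1)/2}.
\end{equation}
For proximal steps computed with a relative tolerance $\beta\le3/(3p+2)$, the factor $2^p$ becomes $4^p/(1-\beta)$. If $\|D^{p+1}f\|\le M$, the main theorem of \cite{AN2} bounds the number of iterations of a method of order $2\lfloor p/2\rfloor$ by
\begin{equation}\label{eq:oldCount}
\tfrac{1-p}{2}+\tfrac{p+1}{2}\Big(\tfrac{6\cdot4^p(3p+2)}{(3p-1)(p-1)!}\cdot\tfrac{MR_0^{p+1}}{\varepsilon}\Big)^{2/(3p+1)}.
\end{equation}
Here the coefficient of $(MR_0^{p+1}/\varepsilon)^{2/(3p+1)}$ grows like $p^{1/3}$.

The exponent cannot be improved \cite{ASS,NesTensor}, even by randomization \cite{GKNS,Dorn}. Later work therefore concentrated on logarithmic factors. Kovalev and Gasnikov \cite{KG} and Carmon et al.\ \cite{CHJJS} removed the search. Recently, Dorn \cite{Dorn} found the complexity for the $p$th-order oracle, and for the Hessian oracle with $p=3$, up to factors depending on $p$. His Lemma~2.2 gives the explicit error $[2(p+1)]^{p+1}2^{p-2}HR^{p+1}k^{-(3p+1)/2}$ after $k$ approximate proximal steps. These works leave the best constant open. In this paper, we find the exact minimax error for the operator \eqref{eq:sprox} and a method that attains it.

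\subsection{Content}
In Section~\ref{sec:exact}, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
F(x_k)-F^*\le HR_0^{p+1}S_k^{-(p+1)/2}\le p^pHR_0^{p+1}k^{-(3p+1)/2},
\end{equation}
where $S_k$ is defined in \eqref{eq:S} (see Theorem~\ref{thm:upper}). We then prove that no method has a smaller worst-case error than the middle term, for any $k$ (see Theorem~\ref{thm:lower}). Our method uses an estimating sequence, as in \cite{NesSearch,AN2}. The new ingredient is the choice of weights. It keeps an affine function, formed from the total weight and the accumulated slack, above a power function that describes the worst instances.

Section~\ref{sec:inexact} treats inexact steps. For every $\beta<1$, the minimax error is obtained by replacing $H$ with an explicit $H_\beta$, which equals $H/(1-\beta)$ in the range considered in \cite{AN2} (see Theorem~\ref{thm:inexact}). We also give a method without any search, whose number of proximal steps is asymptotically less than $1.89$ times the lower bound (see Theorem~\ref{thm:nosearch}).

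In Section~\ref{sec:superfast}, we return to derivative oracles. The coefficient in \eqref{eq:oldCount} is reduced to a number below $2$ for all $p$ (see Theorem~\ref{thm:complexity}), and a lower bound shows that this dependence on $p$ is the right one (see Theorem~\ref{thm:lowerSmooth}). For derivative oracles we do not obtain the exact constant. Section~\ref{sec:conclusion} compares the bounds.

\subsection{Notation and generalities}
The space $\E$ is a finite-dimensional Euclidean space, identified with its dual. Expectation is denoted by $\mathsf E$. In Sections~\ref{sec:exact} and~\ref{sec:inexact}, the order $p\ge1$ is any real number. We put
\[
\sigma=\tfrac{2}{p+1}\in(0,1],\qquad \gamma=2-\sigma=p\sigma\in[1,2),\qquad d_{p+1}(h)=\tfrac1{p+1}\|h\|^{p+1}.
\]
Thus $\nabla d_{p+1}(h)=\|h\|^{p-1}h$, and for $h\ne0$,
\begin{equation}\label{eq:invert}
w=H\nabla d_{p+1}(h)\quad\Longleftrightarrow\quad h=H^{-1/p}\|w\|^{1/p-1}w.
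\end{equation}
We have $\nabla^2d_{p+1}(h)\succeq\|h\|^{p-1}I$, and $d_{p+1}$ is uniformly convex \cite[Lemma~4.2.3]{NesBook}:
\begin{equation}\label{eq:unif}
d_{p+1}(x+h)\ge d_{p+1}(x)+\ip{\nabla d_{p+1}(x)}{h}+2^{1-p}d_{p+1}(h).
\end{equation}

\section{Exactly optimal high-order proximal-point segment search method}\label{sec:exact}
We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\E}\ \{F(x)=f(x)+\psi(x)\},
\end{equation}
where $F$ is proper, closed and convex, with a minimizer $x^*$ and $F^*=F(x^*)$. The splitting of $F$ is not used by our methods until Section~\ref{sec:superfast}. The $p$th-order proximal-point operator is
\[
\prox(y)=\argmin_{x\in\E}\{F(x)+Hd_{p+1}(x-y)\}.
\]
We first isolate the property of \eqref{eq:sprox} that the method needs.

\begin{defin}[$H$-step]\label{def:step}
Let $x\in\dom F$ and $v\in\E$. An \emph{$H$-step at $(x,v)$} consists of a point $x_+$ and an affine function $\ell\le F$, with gradient $g$, such that
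\begin{equation}\label{eq:step}
\min\{\ell(x),\ell(v)\}\ge F(x_+)+H^{-1/p}\|g\|^{(p+1)/p}.
\end{equation}
\end{defin}

\begin{lem}[a segment search gives an $H$-step]\label{lem:step}
Let $(x_+,\tau)\in\sprox(x,v-x)$, $y=x+\tau(v-x)$ and $g=H\nabla d_{p+1}(y-x_+)$. Then $x_+$ and $\ell(z)=F(x_+)+\ip{g}{z-x_+}$ form an $H$-step at $(x,v)$.
\end{lem}

\begin{proof}
Optimality of $x_+$ gives $g\in\partial F(x_+)$, so $\ell\le F$. The derivative of the objective of \eqref{eq:sprox} in $\tau$ is $\ip{g}{v-x}$. Hence optimality of $\tau$ shows that $y$ minimizes $\ell$ on $[x,v]$. By \eqref{eq:invert}, $\ell(y)$ equals the right-hand side of \eqref{eq:step}.
\end{proof}

The minimax error will be expressed through the sequence
\begin{equation}\label{eq:S}
S_0=0,\qquad S_{k+1}=\min_{z>1}\Big\{z^\sigma S_k+\frac{z^2}{(z-1)^\gamma}\Big\}.
\end{equation}
The minimum exists, since the expression tends to infinity as $z\downarrow1$ and as $z\to\infty$. Taking $z=(c+t)/c$ gives
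\begin{equation}\label{eq:Shom}
S_k(c+t)^\sigma+\frac{(c+t)^2}{t^\gamma}\ge S_{k+1}c^\sigma,\qquad c,t>0.
\end{equation}
For every $c>0$, equality holds for some $t>0$. By induction, it follows that
\begin{equation}\label{eq:Svar}
S_kc^\sigma=\min\Big\{\sum_{i=1}^k\frac{c_{i-1}^2}{(c_{i-1}-c_i)^\gamma}\ :\ c_0>c_1>\dots>c_k=c\Big\}.
\end{equation}

\begin{lem}[growth of $S_k$]\label{lem:growth}
For all $k\ge1$, we have $S_k^{-(p+1)/2}\le p^pk^{-(3p+1)/2}$. The ratio of the two sides tends to $1$ as $k\to\infty$.
\end{lem}

\begin{proof}
Take $c=1$ in \eqref{eq:Svar}. Denote the $i$th summand by $X_i$, and set $Y_i=(c_{i-1}-c_i)c_{i-1}^{-1-1/p}$. Then $X_iY_i^\gamma=1$ and $\sum_iY_i\le\int_1^\infty s^{-1-1/p}ds=p$. H\"older's inequality yields
\[
k^{1+\gamma}\le\Big(\sum_iX_i\Big)\Big(\sum_iY_i\Big)^\gamma.
\]
Thus $S_k\ge p^{-\gamma}k^{1+\gamma}$, which is the first claim.

For the second, take $c_i=((k+1)/(i+1))^p$. Bernoulli's inequality gives $1-c_i/c_{i-1}\ge p/(i+p)$. Therefore
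\[
S_k\le\Big(\frac{k+1}{p}\Big)^\gamma\sum_{i=1}^k\Big(1+\frac pi\Big)^\gamma=(1+o(1))\,p^{-\gamma}k^{1+\gamma}.\qedhere
\]
\end{proof}

\begin{exa}[the cases $k=1$ and $p=1$]\label{exa}
For $k=0$, the minimum in \eqref{eq:S} is attained at $z=p+1$. Hence
\[
S_1=(p+1)^2p^{-\gamma},\qquad S_1^{-(p+1)/2}=\frac{p^p}{(p+1)^{p+1}}.
\]
The choice $z=2$ shows that $S_1\le4$. For $p=1$, the recursion becomes $S_{k+1}=(1+\sqrt{1+S_k})^2$. Then $S_k=4\theta_k^2$ with $\theta_{k+1}=\frac12(1+\sqrt{1+4\theta_k^2})$, and we recover the known exact bound for the classical proximal operator \cite{Guler,BTB,JGR}.
\end{exa}

We now state the method. It needs no function values, no bound on $R_0$, and no prescribed number of iterations.

\begin{alg}[Optimal High-Order Segment Search Algorithm]\label{alg:main}
Choose $x_0\in\dom F$. Set $v_0=x_0$ and $A_0=B_0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute an $H$-step $(x_{k+1},\ell_k)$ at $(x_k,v_k)$, for instance by Lemma~\ref{lem:step}. Set $g_k=\nabla\ell_k$ and $t_k=H^{-1/p}\|g_k\|^{(p+1)/p}$. Stop if $g_k=0$.
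\item Let $a_{k+1}$ be the larger root of the quadratic equation
\begin{equation}\label{eq:root}
(p-1)(A_k+a)(a\|g_k\|^2-t_k)=2B_k+2(A_k+a)t_k-a^2\|g_k\|^2.
\end{equation}
\item Set $A_{k+1}=A_k+a_{k+1}$, $v_{k+1}=v_k-a_{k+1}g_k$ and
\[
B_{k+1}=B_k+A_{k+1}t_k-\tfrac12a_{k+1}^2\|g_k\|^2.
\]
\end{enumerate}
\end{alg}

If $g_k=0$, then \eqref{eq:step} shows that $x_{k+1}$ is optimal. We therefore assume that this does not occur. The next lemma is the main step of the analysis.

\begin{lem}[growth of the weights]\label{lem:key}
Algorithm~\ref{alg:main} is well defined. For all $k\ge0$, we have $a_{k+1}>0$, $B_k\ge0$ and
\begin{equation}\label{eq:key}
A_kc+B_k\ge\tfrac12S_k\,(c/H)^\sigma\qquad\text{for all }c\ge0.
\end{equation}
\end{lem}

\begin{proof}
For $k=0$, both sides of \eqref{eq:key} vanish. Assume \eqref{eq:key} for $k$; with $c=0$, it includes $B_k\ge0$. Write $t=t_k$ and $G=\|g_k\|^2=H^\sigma t^\gamma$.

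The left-hand side of \eqref{eq:root} minus its right-hand side is a quadratic in $a$ with leading coefficient $pG$. Its value at $a=t/G$ is $-2B_k-2A_kt-t^2/G<0$. So the larger root $a=a_{k+1}$ exists, and
\[
\bar c:=aG-t>0.
\]
In particular, $a>0$. Equation \eqref{eq:root} now reads
\begin{equation}\label{eq:tangent}
2B_{k+1}=(p-1)A_{k+1}\bar c.
\end{equation}

We first prove the inequality at $\bar c$. Using $a=(\bar c+t)/G$, the induction hypothesis at $\bar c+t$, and \eqref{eq:Shom}, we get
\begin{align*}
A_{k+1}\bar c+B_{k+1}&=A_k(\bar c+t)+B_k+\frac{(\bar c+t)^2}{2G}\\
&\ge\frac1{2H^\sigma}\Big[S_k(\bar c+t)^\sigma+\frac{(\bar c+t)^2}{t^\gamma}\Big]\ge\tfrac12S_{k+1}(\bar c/H)^\sigma.
\end{align*}
By \eqref{eq:tangent}, $A_{k+1}\bar c=\sigma(A_{k+1}\bar c+B_{k+1})$. Hence, for every $c\ge0$, concavity of $s\mapsto s^\sigma$ gives
\[
A_{k+1}c+B_{k+1}=(A_{k+1}\bar c+B_{k+1})\Big(\sigma\frac c{\bar c}+1-\sigma\Big)\ge(A_{k+1}\bar c+B_{k+1})\Big(\frac c{\bar c}\Big)^\sigma.
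\]
The last two displays prove \eqref{eq:key} for $k+1$.
\end{proof}

\begin{thm}[convergence rate of Algorithm~\ref{alg:main}]\label{thm:upper}
Let $R_0=\|x_0-x^*\|$. For all $k\ge1$, the iterates of Algorithm~\ref{alg:main} satisfy $\|v_k-x^*\|\le R_0$ and
\[
F(x_k)-F^*\le\frac{HR_0^{p+1}}{S_k^{(p+1)/2}}\le\frac{p^pHR_0^{p+1}}{k^{(3p+1)/2}}.
\]
\end{thm}

\begin{proof}
Consider the estimating functions
\[
\Psi_k(z)=\tfrac12\|z-x_0\|^2+\sum_{i=0}^{k-1}a_{i+1}\ell_i(z)=\Psi_k^*+\tfrac12\|z-v_k\|^2,\qquad\Psi_k^*=\min\Psi_k.
\]
We claim that $\Psi_k^*\ge A_kF(x_k)+B_k$. This is clear for $k=0$. If it holds for $k$, then $\ell_k\le F$ and \eqref{eq:step} give
\begin{align*}
\Psi_{k+1}^*&=\Psi_k^*+a_{k+1}\ell_k(v_k)-\tfrac12a_{k+1}^2\|g_k\|^2\\
&\ge A_k\ell_k(x_k)+a_{k+1}\ell_k(v_k)+B_k-\tfrac12a_{k+1}^2\|g_k\|^2\ \ge\ A_{k+1}F(x_{k+1})+B_{k+1}.
\end{align*}
Since $\Psi_k(x^*)\le A_kF^*+\frac12R_0^2$, we obtain
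\begin{equation}\label{eq:energy}
A_k(F(x_k)-F^*)+B_k+\tfrac12\|v_k-x^*\|^2\le\tfrac12R_0^2.
\end{equation}
This bounds $\|v_k-x^*\|$. Applying \eqref{eq:key} with $c=F(x_k)-F^*$ gives $S_k(c/H)^\sigma\le R_0^2$, which is the first inequality. The second is Lemma~\ref{lem:growth}.
\end{proof}

\begin{rem}[stopping criterion for Algorithm~\ref{alg:main}]
If some $R\ge R_0$ is known, then \eqref{eq:energy} gives the computable bound $F(x_k)-F^*\le(\frac12R^2-B_k)/A_k$. Substituting this number for $c$ in \eqref{eq:key} shows that it never exceeds $HR^{p+1}S_k^{-(p+1)/2}$.
\end{rem}

\subsection{Matching lower complexity bound}
We allow competing methods more information than \eqref{eq:sprox} provides. A \emph{$k$-search method} knows $p$, $H$, $x_0$ and a bound $R\ge\|x_0-x^*\|$. In each of $k$ rounds, it chooses a segment in $\E$. It then learns $\prox(y)$ and $F(\prox(y))$ for \emph{every} $y$ in that segment. These data determine the set \eqref{eq:sprox}. At the end, it returns an arbitrary point $\hat x$. We put
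\[
\varepsilon_k(H,R)=HR^{p+1}S_k^{-(p+1)/2}.
\]
The proof below uses the classical resisting oracle for a maximum of affine functions \cite{NY}, and the usual random choice of directions for randomized methods (cf.\ \cite{AH}). The levels and slopes of the pieces come from \eqref{eq:Svar}.

\begin{thm}[exact optimality of Algorithm~\ref{alg:main}]\label{thm:lower}
Let $k\ge1$, $H,R>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\dim\E\ge3k+2$, then for every deterministic $k$-search method there is a polyhedral convex function $F:\E\to\R$, with a minimizer within distance $R$ of $x_0$, such that
\begin{equation}\label{eq:lower}
F(\hat x)-F^*\ge(1-\eta)\,\varepsilon_k(H,R).
\end{equation}
\item[(ii)] If $\dim\E$ is large enough, then for every randomized $k$-search method there is an $F$ for which \eqref{eq:lower} holds with probability at least $1-\eta$. Here $F$ is a polyhedral convex function plus the indicator of the ball $\{x:\|x-x_0\|\le R\}$.
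\end{enumerate}
Thus the minimax error after $k$ searches is exactly $\varepsilon_k(H,R)$.
\end{thm}

\begin{proof}
Assume $x_0=0$, and write $\varepsilon_k=\varepsilon_k(H,R)$. Fix $c\in((1-\eta)\varepsilon_k,\varepsilon_k)$, and let $c_0>\dots>c_k=c$ attain the minimum in \eqref{eq:Svar}. To a slope $\lambda_i>0$ we associate the radius $r_i=(\lambda_i/H)^{1/p}$. The slopes defined by $\lambda_i^{p+1}=H(c_{i-1}-c_i)^p$ satisfy
\[
\lambda_ir_i=c_{i-1}-c_i,\qquad\sum_{i=1}^k(c_{i-1}/\lambda_i)^2=S_k(c/H)^\sigma<R^2.
\]
Decrease them slightly, and choose $\lambda_{k+1}$ large, so that
\begin{equation}\label{eq:margins}
c_{i-1}-\lambda_ir_i>c_i\quad(1\le i\le k),\qquad\sum_{i=1}^{k+1}(c_{i-1}/\lambda_i)^2\le R^2.
\end{equation}
Let $\psi=0$ in case (i), and let $\psi$ be the indicator of the ball in case (ii). For orthonormal vectors $e_1,\dots,e_{k+1}$, define
\[
F_i(x)=\psi(x)+\max\Big\{0,\ \max_{1\le j\le i}\big(c_{j-1}-\lambda_j\ip{e_j}{x}\big)\Big\},\qquad F=F_{k+1}.
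\]
Then $F^*=0$ is attained at $\sum_j(c_{j-1}/\lambda_j)e_j$, whose norm is at most $R$.

Consider the auxiliary run in which round $i$ is answered using $F_i$. Let $U_i$ be the linear span of $e_1,\dots,e_{i-1}$ and the $i$th segment of this run. For $i=k+1$, use the output in place of the segment. Let $\Pi_i$ be the orthogonal projector onto $U_i$. Suppose for the moment that
\begin{equation}\label{eq:small}
\|\Pi_ie_j\|\le\delta,\qquad1\le i\le j\le k+1,
\end{equation}
where $\delta=0$ in case (i), and $\delta\in(0,\frac12]$ is small in case (ii).

We show that the auxiliary run is the true run on $F$. Fix $i\le k$ and $y\in U_i$. Let $T$ be the proximal point of $F_i$ at $y$, and set $r=\|T-y\|$. The optimality condition is
\[
Hr^{p-1}(T-y)+\nu T=\sum_{j\le i}\theta_j\lambda_je_j,\qquad\nu\ge0,\quad\theta_j\in[0,1].
\]
Projecting onto $U_i^\perp$, and marking this projection by $\perp$, we get
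\[
(Hr^{p-1}+\nu)T^\perp=\theta_i\lambda_ie_i^\perp.
\]
Since $\|T^\perp\|\le r$, it follows that $H\|T^\perp\|^p\le\lambda_i$. Hence $\|T^\perp\|\le r_i$, and $T^\perp$ is a multiple of $e_i^\perp$. For $j>i$, condition \eqref{eq:small} gives
\[
|\ip{e_j}{e_i^\perp}|=|\ip{\Pi_ie_j}{\Pi_ie_i}|\le\delta^2\le\delta\|e_i^\perp\|.
\]
In both cases, we also have $|\ip{e_j}{\Pi_iT}|\le\delta R$ for $j\ge i$. Consequently,
\[
\ip{e_i}{T}\le r_i+\delta R,\qquad|\ip{e_j}{T}|\le\delta(R+r_i)\quad(j>i).
\]
At $T$, piece $i$ is therefore at least $c_{i-1}-\lambda_i(r_i+\delta R)$, and each piece $j>i$ is at most $c_i+\lambda_j\delta(R+r_i)$. By \eqref{eq:margins}, $F(T)=F_i(T)$ once $\delta$ is small enough, independently of the dimension. Since $F\ge F_i$, the point $T$ is also the proximal point of $F$ at $y$. So the two runs agree.

The output satisfies $F(\hat x)\ge c-\lambda_{k+1}\delta R$. This implies \eqref{eq:lower} for small $\delta$.

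It remains to ensure \eqref{eq:small}. The space $U_i$ is determined by $e_1,\dots,e_{i-1}$ and the random seed, if there is one. In case (i), choose successively $e_i\perp U_1+\dots+U_i$; this sum has dimension at most $3k+1$. In case (ii), take a uniformly random orthonormal system in dimension $n$. Given the seed and $e_1,\dots,e_{i-1}$, each $e_j$ with $j\ge i$ is uniform on the unit sphere orthogonal to these vectors. Thus $\mathsf E\|\Pi_ie_j\|^2\le2/(n-k)$. By Markov's inequality, \eqref{eq:small} fails with probability at most $2(k+1)^2/((n-k)\delta^2)$, which is below $\eta$ for large $n$. Averaging gives a fixed system with the required property.
\end{proof}

\section{Inexact high-order proximal-point methods}\label{sec:inexact}
Following \cite{AN1,AN2}, we call $(T,g)$ an \emph{acceptable solution at $y$} with tolerance $\beta\in[0,1)$ if
\begin{equation}\label{eq:acceptable}
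g\in\partial F(T),\qquad\|g-H\nabla d_{p+1}(y-T)\|\le\beta\|g\|.
\end{equation}
Our methods use only one consequence of this condition. We call $(T,g)$ an \emph{$\widehat H$-pair at $y$} if
\begin{equation}\label{eq:pair}
g\in\partial F(T),\qquad\ip{g}{y-T}\ge\widehat H^{-1/p}\|g\|^{(p+1)/p}.
\end{equation}
Define
\begin{equation}\label{eq:Hbeta}
H_\beta=H\Big(\min_{1-\beta\le s\le1+\beta}\tfrac12(1-\beta^2+s^2)\,s^{1/p-1}\Big)^{-p}.
\end{equation}
For $\beta\le1/p$, the next lemma is known from \cite{AN1}.

\begin{lem}[properties of acceptable solutions]\label{lem:acceptable}
Every acceptable solution at $y$ is an $H_\beta$-pair at $y$. If $\beta\le1/p$, then $H_\beta=H/(1-\beta)$.
\end{lem}

\begin{proof}
We may assume $g\ne0$. Put $w=H\nabla d_{p+1}(y-T)$ and $s=\|w\|/\|g\|\in[1-\beta,1+\beta]$. Squaring \eqref{eq:acceptable} gives $2\ip{g}{w}\ge(1-\beta^2+s^2)\|g\|^2$. By \eqref{eq:invert},
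\begin{equation}\label{eq:angle}
\ip{g}{y-T}\ge\tfrac12(1-\beta^2+s^2)\,s^{1/p-1}H^{-1/p}\|g\|^{(p+1)/p},
\end{equation}
which proves the first claim. The derivative of the function minimized in \eqref{eq:Hbeta} has the sign of $(p+1)s^2-(p-1)(1-\beta^2)$. For $\beta\le1/p$, this is nonnegative on the whole interval. The minimum is then attained at $s=1-\beta$ and equals $(1-\beta)^{1/p}$.
\end{proof}

\subsection{Bisection method for the segment search}
We turn pairs into steps by the two-point bisection of \cite{NesSearch,AN2}, with an adjustable stopping test.

\begin{alg}[Bisection Scheme]\label{alg:bisect}
The input is $x$, $v$ and $\eta\in(0,1)$. Put $u=v-x$. At a trial value $\tau$, compute an $\widehat H$-pair $(T_\tau,g_\tau)$ at $y_\tau=x+\tau u$, and set
\[
b_\tau=\ip{g_\tau}{u},\qquad\ell_\tau(z)=F(T_\tau)+\ip{g_\tau}{z-T_\tau}.
\]
\begin{enumerate}
\item If $b_0\ge0$, return $(T_0,\ell_0)$. If $b_1\le0$, return $(T_1,\ell_1)$. Otherwise set $[\tau,\tau']=[0,1]$.
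\item Choose $\alpha\in[0,1]$ with $\alpha b_\tau+(1-\alpha)b_{\tau'}=0$, and set $\bar g=\alpha\|g_\tau\|+(1-\alpha)\|g_{\tau'}\|$.
\item If $(\tau'-\tau)\|u\|\le\eta(\bar g/\widehat H)^{1/p}$, return $x_+=\alpha T_\tau+(1-\alpha)T_{\tau'}$ and $\ell=\alpha\ell_\tau+(1-\alpha)\ell_{\tau'}$.
\item Otherwise halve $[\tau,\tau']$, keeping $b_\tau<0\le b_{\tau'}$, and go to Step 2.
\end{enumerate}
\end{alg}

\begin{lem}[output and number of bisections]\label{lem:bisect}
The output of Algorithm~\ref{alg:bisect} is a $(1-\eta)^{-p}\widehat H$-step at $(x,v)$. If all computed subgradients have norm at least $\delta>0$, the scheme stops after at most $\lceil\log_2(1+\eta^{-1}\|u\|(\widehat H/\delta)^{1/p})\rceil$ halvings.
\end{lem}

\begin{proof}
In Step 1, the returned function attains its minimum over $[x,v]$ at the trial point, and \eqref{eq:pair} applies. In Step 3, the function $\ell$ is constant on $[x,v]$. By \eqref{eq:pair} and the convexity of $F$ and of $s\mapsto s^{(p+1)/p}$, its value is
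\begin{align*}
\ell(y_\tau)&=\alpha\ell_\tau(y_\tau)+(1-\alpha)\big[\ell_{\tau'}(y_{\tau'})-(\tau'-\tau)b_{\tau'}\big]\\
&\ge F(x_+)+\widehat H^{-1/p}\bar g^{(p+1)/p}-(\tau'-\tau)\|u\|\bar g\\
&\ge F(x_+)+(1-\eta)\widehat H^{-1/p}\bar g^{(p+1)/p}.
\end{align*}
Since $\|\nabla\ell\|\le\bar g$, the first claim follows. The second follows from $\bar g\ge\delta$.
\end{proof}

The scheme can fail to stop only by producing arbitrarily small subgradients. In Section~\ref{sec:superfast}, a small subgradient ends the whole method with an $\varepsilon$-solution.

\begin{thm}[minimax error for acceptable solutions]\label{thm:inexact}
Let $\beta\in[0,1)$ and $\eta\in(0,1)$. Run Algorithm~\ref{alg:main} with the parameter $(1-\eta)^{-p}H_\beta$, computing its steps from acceptable solutions by Algorithm~\ref{alg:bisect}. Then every iterate $x_k$ with $k\ge1$ satisfies
\[
F(x_k)-F^*\le(1-\eta)^{-p}\,\varepsilon_k(H_\beta,R_0).
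\]
Conversely, consider $k$-search methods that receive acceptable solutions in place of exact proximal points. For these methods, Theorem~\ref{thm:lower} holds with $\varepsilon_k(H_\beta,R)$, after adding one coordinate on which $F$ does not depend.
\end{thm}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:acceptable} and~\ref{lem:bisect} and Theorem~\ref{thm:upper}.

For the converse, let $F$ be constant along a known unit vector $e_0$. It is enough to construct an acceptable solution at $y$ from the exact point $T'=\mathrm{prox}^p_{F/H_\beta}(y)$, with the same function value and no further access to $F$. Put $g=H_\beta\nabla d_{p+1}(y-T')\in\partial F(T')$, and note that $g\perp e_0$. If $g=0$, return $(y,0)$.

Otherwise, let $s$ attain the minimum in \eqref{eq:Hbeta}. Choose $w\in\mathrm{span}\{g,e_0\}$ with $\|w\|=s\|g\|$ and $\|g-w\|=\beta\|g\|$. Define $T$ by $w=H\nabla d_{p+1}(y-T)$. Equality holds in \eqref{eq:angle}, so
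\[
\ip{g}{y-T}=H_\beta^{-1/p}\|g\|^{(p+1)/p}=\ip{g}{y-T'}.
\]
Thus $T-T'$ lies in $\mathrm{span}\{g,e_0\}$ and is orthogonal to $g$. It is therefore a multiple of $e_0$. Hence $F(T)=F(T')$ and $g\in\partial F(T)$, and $(T,g)$ is acceptable.
\end{proof}

\subsection{Removing the segment search}
Bisection needs several proximal steps per iteration. We now show how close to the lower bound one can come with a single step. The damped update below is due to Carmon et al.\ \cite{CHJJS}, and the form of the trial weights is as in \cite{Dorn}. We change the damping factor and tune the weights using $S_1$.

\begin{alg}[Search-Free High-Order Proximal-Point Algorithm]\label{alg:nosearch}
The input is $x_0\in\dom F$, $R>0$ and $N\ge1$. Set $v_0=x_0$, $A_0=0$ and $\omega=\frac{(3p+1)R^2}{2(p+1)N}$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item Find the unique $a>0$ with $a^2=\frac12S_1\widehat H^{-\sigma}\omega^{1-\gamma}(A_k+a)^\gamma$. Set $U=A_k+a$ and $y=(A_kx_k+av_k)/U$.
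\item Compute an $\widehat H$-pair $(T,g)$ at $y$. If $g=0$, return $T$. Set $t=\widehat H^{-1/p}\|g\|^{(p+1)/p}$.
\item With $\theta_k=\min\{1,(\omega+Ut)/(a^2\|g\|^2)\}$, set
\[
A_{k+1}=A_k+\theta_ka,\qquad v_{k+1}=v_k-\theta_kag,\qquad x_{k+1}=\frac{(1-\theta_k)A_kx_k+\theta_kUT}{A_{k+1}}.
\]
\end{enumerate}
\end{alg}

\begin{thm}[convergence rate of Algorithm~\ref{alg:nosearch}]\label{thm:nosearch}
If $R\ge\|x_0-x^*\|$, then
\[
F(x_N)-F^*\le p^p\widehat HR^{p+1}\Big(\frac{\kappa_p}{N}\Big)^{(3p+1)/2},\qquad\kappa_p=\frac{3p+1}{p+1}\big(2^p(p+1)\big)^{-2/(3p+1)}.
\]
Here $\kappa_1=1$, $\kappa_2<1.15$, $\kappa_3=1.25$, and $\kappa_p<3\cdot2^{-2/3}<1.89$ for all $p$.
\end{thm}

\begin{proof}
We first show that the number $b_k=\theta_kUt-\frac12\theta_k^2a^2\|g\|^2$ satisfies
\begin{equation}\label{eq:gain}
b_k\ge(1-\theta_k)\omega.
\end{equation}
Put $s=Ut/\omega$. Step 1 gives $a^2\|g\|^2=\frac12S_1\omega s^\gamma$. If $\theta_k<1$, then by the definition of $S_1$,
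\[
b_k+\theta_k\omega=\frac{(\omega+Ut)^2}{2a^2\|g\|^2}=\frac{(1+s)^2}{S_1s^\gamma}\,\omega\ge\omega.
\]
If $\theta_k=1$, then \eqref{eq:gain} is the inequality $S_1s^\gamma\le4s$. For $s\le1$, it follows from $S_1\le4$ and $\gamma\ge1$. For $s>1$, the condition $\theta_k=1$ gives $S_1s^\gamma\le2(1+s)\le4s$.

Next, let $\ell(z)=F(T)+\ip{g}{z-T}$, $\Psi_0(z)=\frac12\|z-x_0\|^2$ and $\Psi_{k+1}=\Psi_k+\theta_ka\ell$. The minimizer of $\Psi_k$ is $v_k$. Using $F(x_k)\ge\ell(x_k)$, \eqref{eq:pair} and convexity, we get
\[
A_kF(x_k)+\theta_ka\ell(v_k)\ge(1-\theta_k)A_kF(x_k)+\theta_kU\ell(y)\ge A_{k+1}F(x_{k+1})+\theta_kUt.
\]
As in Theorem~\ref{thm:upper}, induction gives $\Psi_N^*\ge A_NF(x_N)+\sum_kb_k$. Put $\Theta=\sum_k\theta_k$ and $D=2pN/(3p+1)$. By \eqref{eq:gain},
\begin{equation}\label{eq:theta}
A_N(F(x_N)-F^*)\le\tfrac12R^2-\omega(N-\Theta)=\omega(\Theta-D).
\end{equation}

Since $A_{k+1}\le U$, concavity gives
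\[
A_{k+1}^{1/(p+1)}-A_k^{1/(p+1)}\ge\frac{\theta_k\,aU^{-\gamma/2}}{p+1}.
\]
By Step 1, the number $aU^{-\gamma/2}$ does not depend on $k$. Summing, and inserting $S_1=(p+1)^2p^{-\gamma}$, we obtain
\[
A_N\ge\frac{\omega\,\Theta^{p+1}}{p^p\widehat H(2\omega)^{(p+1)/2}}.
\]
Finally, $(\Theta-D)\Theta^{-(p+1)}\le p^p(p+1)^{-(p+1)}D^{-p}$ for all $\Theta>0$. With \eqref{eq:theta}, this yields
\[
F(x_N)-F^*\le\frac{p^{2p}\widehat H(2\omega)^{(p+1)/2}}{(p+1)^{p+1}D^p}=\frac{p^p\widehat HR^{p+1}}{2^p(p+1)}\Big(\frac{3p+1}{(p+1)N}\Big)^{(3p+1)/2},
\]
as claimed. The uniform bound on $\kappa_p$ follows from $2^p(p+1)\ge2^{p+1}$.
\end{proof}

\section{Superfast high-order methods with absolute constants}\label{sec:superfast}
Now let $p\ge2$ be an integer and $q=\lfloor p/2\rfloor$. In \eqref{eq:prob}, let $\psi$ be a known proper closed convex function. Let $f:\E\to\R$ be convex and $p+1$ times continuously differentiable, with $\|D^{p+1}f\|\le M$ in the operator norm, where $M>0$. For odd $p$, we also assume a positive bound $M_2\ge\sup\|\nabla^2f\|$, as in \cite{AN2}. It enters only a logarithm. We count evaluations of the derivatives of $f$, and assume that the convex subproblems built from these data and $\psi$ can be solved.

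Let $R\ge\|x_0-x^*\|$ be given. Adding the indicator of a ball to $\psi$, we may assume $\dom\psi\subseteq\{x:\|x-x_0\|\le R\}$. We use the parameters
\begin{equation}\label{eq:params}
H=\frac{M}{(p-1)!},\qquad\beta=\frac1{p+1},\qquad\widehat H=H_\beta=\frac{(p+1)M}{p!},\qquad\delta=\frac{\varepsilon}{2R}.
\end{equation}
If $g\in\partial F(T)$ and $\|g\|<\delta$, then $F(T)-F^*\le\varepsilon$. In that event, we stop the whole method.

Let $\Omega_z$ be the Taylor polynomial of $f$ of degree $p$ at $z$, and let $l_z$ be that of degree one. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|D^jf(z+h)-D^j\Omega_z(z+h)\|\le\frac{M\|h\|^{p+1-j}}{(p+1-j)!},\qquad j=0,1,2.
\end{equation}
The case $j=2$ shows that $\Omega_z(z+h)+Hd_{p+1}(h)$ is convex in $h$, as observed in \cite{NesTensor}. Its even part is also convex. Up to a constant, this even part is the scaling function of \cite{AN1,AN2}:
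\[
\rho_z(h)=\sum_{j=1}^q\frac{D^{2j}f(z)[h]^{2j}}{(2j)!}+Hd_{p+1}(h).
\]

\begin{alg}[Lower-Level Scheme of Order $2q$]\label{alg:lower}
The input is $y\in\E$. Put $\chi(x)=\psi(x)+Hd_{p+1}(x-y)$.
\begin{enumerate}
\item If $p$ is even, return $T=\argmin\{\Omega_y+\chi\}$ and
\[
g=\nabla f(T)-\nabla\Omega_y(T)+H\nabla d_{p+1}(y-T).
\]
\item If $p$ is odd, set $z_0=\argmin\{l_{x_0}+\chi\}$ and
\[
z_{i+1}=\argmin_x\{l_{z_i}(x)+2\rho_{z_i}(x-z_i)+\chi(x)\},\qquad i=0,\dots,I-1.
\]
With $z=z_I$, return $T=\argmin_x\{l_z(x)+\frac{M_2}2\|x-z\|^2+\chi(x)\}$ and
\[
g=\nabla f(T)-\nabla f(z)-M_2(T-z)+H\nabla d_{p+1}(y-T).
\]
\end{enumerate}
\end{alg}

\begin{lem}[well-definedness of the lower level]\label{lem:lowerLevel}
For a suitable $I=\mathcal O_p(\log(2+M_2R^2/\varepsilon))$, Algorithm~\ref{alg:lower} returns $g\in\partial F(T)$ such that either $\|g\|<\delta$ or $(T,g)$ is an $\widehat H$-pair at $y$.
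\end{lem}

\begin{proof}
In both cases, $g\in\partial F(T)$ by the optimality condition for $T$. Put $w=H\nabla d_{p+1}(y-T)$.

For Step 1, we follow the usual analysis of a tensor step \cite{NesTensor}. By \eqref{eq:taylor}, $\|g-w\|\le\|w\|/p$. We may assume $w\ne0$. Put $s=\|g\|/\|w\|$ and $s_0=1+1/p$. Squaring and applying the weighted arithmetic--geometric mean inequality, we get
\[
\frac{\ip{g}{w}}{\|w\|^2}\ge\frac{s^2+1-p^{-2}}2=s_0\Big[\frac{p+1}{2p}\Big(\frac s{s_0}\Big)^2+\frac{p-1}{2p}\Big]\ge s_0^{-1/p}s^{(p+1)/p}.
\]
By \eqref{eq:invert}, this is \eqref{eq:pair} with $\widehat H=s_0H$.

For Step 2, let $z^*$ minimize $\varphi=f+\chi$, and put $\Delta_i=\varphi(z_i)-\varphi(z^*)$. Since $0\le f-l_{x_0}\le\frac12M_2R^2$ on $\dom\psi$, we have $\Delta_0\le\frac12M_2R^2$. Fix $i$, and write $\mathcal D(h)=f(z_i+h)-l_{z_i}(z_i+h)\ge0$. By \eqref{eq:taylor},
\begin{equation}\label{eq:upperModel}
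\mathcal D(h)\le\mathcal D(h)+\mathcal D(-h)\le2\rho_{z_i}(h).
\end{equation}
Now take $h=z^*-z_i$. For $s\in[0,1]$, convexity gives $0\le\mathcal D(sh)\le\mathcal D(h)$. Hence the polynomial
\[
s\mapsto\sum_{j=2}^p\frac{s^j}{j!}D^jf(z_i)[h]^j
\]
is bounded in absolute value on $[0,1]$ by $\mathcal D(h)+M\|h\|^{p+1}$. All norms on polynomials of degree at most $p$ are equivalent, so its coefficients obey the same bound up to a factor depending on $p$. Also, \eqref{eq:unif} gives $\Delta_i\ge2^{1-p}Hd_{p+1}(h)$. Thus, for some $K=K(p)\ge1$,
\[
2\rho_{z_i}(\alpha h)\le K\alpha^2(\mathcal D(h)+\Delta_i),\qquad\alpha\in[0,1].
\]
Use \eqref{eq:upperModel}, and compare $z_{i+1}$ with $z_i+\alpha h$ in its subproblem. With $\alpha=1/(2K)$, this gives
\[
\Delta_{i+1}\le(1-\alpha)\Delta_i-\alpha\mathcal D(h)+K\alpha^2(\mathcal D(h)+\Delta_i)\le\Big(1-\frac1{4K}\Big)\Delta_i.
\]
Therefore $\Delta_I\le\beta^2\delta^2/(8M_2)$ for some $I$ of the stated order.

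The last subproblem majorizes $\varphi$, agrees with it at $z$, and is $M_2$-strongly convex. Hence $\frac{M_2}2\|T-z\|^2\le\Delta_I$, and
\[
\|g-w\|\le2M_2\|T-z\|\le\beta\delta.
\]
If $\|g\|\ge\delta$, then $(T,g)$ is acceptable, and Lemma~\ref{lem:acceptable} applies.
\end{proof}

\begin{rem}[the center of the scaling function]
The lower level of \cite{AN2} keeps the scaling function centered at $y$, and relies on strong convexity of $f+Hd_{p+1}(\cdot-y)$ relative to $\rho_y(\cdot-y)$. This is valid for $p=3$ and suitable $H$ \cite{NesSuper}, but can fail for $p\ge4$. For example, take $\E=\R$ and $f''(x)=\sin^2x$, and let $y\to0$. At $x=0$, the two second derivatives are $pH|y|^{p-1}$ and $2y^2+o(y^2)$. For this reason, Step 2 moves the center, and evaluates derivatives of order $2q$ at each inner iterate.
\end{rem}

We can now state the improvement of \eqref{eq:oldCount}. Put
\[
N_\varepsilon=\Big(\frac{MR^{p+1}}{\varepsilon}\Big)^{2/(3p+1)},\qquad C_p=\Big(\frac{(p+1)p^p}{p!}\Big)^{2/(3p+1)}.
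\]

\begin{thm}[complexity of the $2q$th-order methods]\label{thm:complexity}
We have $C_p<2$ for all $p\ge2$. With the parameters \eqref{eq:params} and Algorithm~\ref{alg:lower} at the lower level, the following hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main}, with the parameter $(1-\eta)^{-p}\widehat H$ and steps from Algorithm~\ref{alg:bisect}, finds an $\varepsilon$-solution of \eqref{eq:prob} in at most
\[
\big\lceil(1-\eta)^{-2/3}C_pN_\varepsilon\big\rceil
\]
iterations. For small $\eta$, this is at most $\lceil2N_\varepsilon\rceil$. Each iteration calls the lower level $\mathcal O(\log(2+N_\varepsilon/\eta))$ times.
\item[(ii)] Algorithm~\ref{alg:nosearch} finds an $\varepsilon$-solution with at most $\lceil\kappa_pC_pN_\varepsilon\rceil\le\lceil4N_\varepsilon\rceil$ calls to the lower level in total.
\end{enumerate}
For even $p$, a call uses one evaluation of order $2q$ and one further gradient. For odd $p$, it uses $\mathcal O_p(\log(2+M_2R^2/\varepsilon))$ evaluations of order $2q$.
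\end{thm}

\begin{proof}
Since $p!\ge\sqrt{2\pi p}\,(p/e)^p$, the inequality $C_p<2$ follows from
\[
\frac{(p+1)^2}{4\pi p}\le\frac{p+3}{4\pi}<1+0.08p\le(8/e^2)^p.
\]
We have $(p^p\widehat HR^{p+1}/\varepsilon)^{2/(3p+1)}=C_pN_\varepsilon$. The iteration counts therefore follow from Lemmas~\ref{lem:bisect} and~\ref{lem:lowerLevel} and Theorems~\ref{thm:upper} and~\ref{thm:nosearch}. In (i), Theorem~\ref{thm:upper} also gives $\|v_k-x_k\|\le3R$. Hence
\[
\|v_k-x_k\|(\widehat H/\delta)^{1/p}\le3\,(3MR^{p+1}/\varepsilon)^{1/p}\le6(1+N_\varepsilon^2),
\]
and Lemma~\ref{lem:bisect} bounds the number of calls per iteration.
\end{proof}

The analysis of Step 1 did not use the parity of $p$. Thus, if derivatives of order $p$ are available, then $\lceil4N_\varepsilon\rceil$ tensor steps suffice for every $p$.

\subsection{Lower complexity bound for derivative oracles}
The chain functions of \cite{ASS,NesTensor} give lower bounds of order $p^{-2/3}N_\varepsilon$. The factor $p^{-2/3}$ disappears if one uses affine pieces with different slopes, as in Theorem~\ref{thm:lower}. We smooth such a function by repeated convolution, following \cite{AH}, with a compactly supported product kernel as in \cite{Loginov}.

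\begin{thm}[lower bound uniform in $p$]\label{thm:lowerSmooth}
Consider a deterministic method that makes $k\ge1$ queries, each returning all derivatives of $f$ of order at most $p+1$ at one point. Let $\dim\E\ge2k+2$. Suppose that the method finds an $\varepsilon$-solution for every convex $f$ with $\|D^{p+1}f\|\le M$ and a minimizer within distance $R$ of $x_0$. Then
\[
k\ge\tfrac17N_\varepsilon-p.
\]
\end{thm}

\begin{proof}
Let $x_0=0$, and put
\[
r=\frac{R}{\sqrt{k+1}},\qquad s=\frac p{p+k},\qquad\zeta=\frac{sr}2,\qquad b=r-\zeta,\qquad a=\frac{\pi e\,\zeta}{9p}.
\]
Then $pa<\zeta$ and $b\ge r/2$. Set $\lambda_i=M(a/\pi)^p(1-s)^{i-1}$. On $\R^{k+1}$, define
\[
\phi(u)=\max\Big\{0,\ \max_{1\le i\le k+1}\lambda_i(b-u_i)\Big\}.
\]
Let $\mu$ be the product of $k+1$ copies of the density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Let $\tilde\phi$ be the convolution of $\phi$ with $p$ copies of $\mu$.

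Under $\mu$, the coordinates of $\nabla\log\mu$ are independent, with mean zero and variance $\pi^2/a^2$. By the Cauchy--Schwarz inequality, $\int|\ip{\nabla\mu}{h}|\le\pi/a$ for every unit vector $h$. Place one derivative on each copy of $\mu$, and one on the $\lambda_1$-Lipschitz function $\phi$. This shows that $\tilde\phi\in C^{p+1}$ and
\[
\|D^{p+1}\tilde\phi\|\le\lambda_1(\pi/a)^p=M.
\]
The function $\tilde\phi$ is convex and nonnegative. It vanishes at $(r,\dots,r)$, a point of norm $R$.

Take $f(x)=\tilde\phi(\ip{e_1}{x},\dots,\ip{e_{k+1}}{x})$ for orthonormal vectors $e_i$. The convolution shifts each coordinate by at most $pa<\zeta$, and $\lambda_i(b-\zeta)=\lambda_{i+1}(b+\zeta)$. Near a point orthogonal to $e_i,\dots,e_{k+1}$, the pieces $j>i$ therefore do not affect $f$. Choose $e_i$ after the $i$th query, orthogonal to the first $i$ queries and to $e_1,\dots,e_{i-1}$, and answer using the first $i$ pieces. Choose $e_{k+1}$ orthogonal to all these vectors and to the output $\hat x$. All answers then agree with the final function $f$.

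Since $\mu$ is centered and $(1-s)^k\ge e^{-p}$, we obtain
\[
\varepsilon\ge f(\hat x)\ge\lambda_{k+1}b\ge\frac{Mr^{p+1}}{2\,(18(p+k))^p}\ge\frac{MR^{p+1}}{2\cdot18^p\,(p+k)^{(3p+1)/2}}.
\]
As $2\le18^{1/3}$, this gives $p+k\ge18^{-2/3}N_\varepsilon\ge\frac17N_\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the minimax error of high-order proximal-point methods with segment search for every order, every number of searches and every relative tolerance below one. The recursion \eqref{eq:S} governs both the growth of the weights and the worst instances. Table~\ref{tab} compares the resulting constants with earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|r|r|}
\hline
Method & Coefficient of $HR^{p+1}k^{-(3p+1)/2}$ & $p=2$ & $p=3$\\
\hline
exact search \cite{AN2} & $2^p((p+1)/2)^{(3p+1)/2}$ & $16.5$ & $256$\\
bisection, $\beta\to0$ \cite{AN2} & $4^p((p+1)/2)^{(3p+1)/2}$ & $66.1$ & $2048$\\
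no search \cite[Lemma~2.2]{Dorn} & $[2(p+1)]^{p+1}2^{p-2}$ & $216$ & $8192$\\
\hline
no search, Theorem~\ref{thm:nosearch} & $p^p\kappa_p^{(3p+1)/2}$ & $6.5$ & $82.4$\\
search, Theorems~\ref{thm:upper} and~\ref{thm:inexact} & $p^p$ & $4$ & $27$\\
lower bound, Theorem~\ref{thm:lower} & $p^p$ & $4$ & $27$\\
\hline
\end{tabular}
\caption{Leading coefficients as $k\to\infty$. Our entries are for vanishing tolerances. The bound of \cite{Dorn} allows a relative residual of up to $1/2$.}\label{tab}
\end{table}

Two questions remain open. For $p>1$ and one proximal step per iteration, the optimal number of steps is asymptotically between $1$ and $\kappa_p$ times the optimal number of searches, and we do not know the true ratio. For deterministic methods with the $p$th-order derivative oracle, the complexity lies between $\frac17N_\varepsilon-p$ and $2\lceil4N_\varepsilon\rceil$, and its exact value is unknown for $p\ge2$.

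\end{document}
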